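# Instance-Averaging Can Store More Than Its Training Set

Claude

*Autonomous unpublished manuscript*

Problem Area: Concept Learning
General Approach: Instance-Based Algorithms
Evaluation Criteria: Theoretical

## Abstract

Instance-averaging is meant to reduce the storage of a nearest neighbor learner. We ask how much it can store when $N$ distinct instances are presented a total of $n$ times. Saving only mistakes keeps at most $N$ items, and saving everything keeps $n$. We show that Bradshaw's averaging algorithm, with Euclidean distance and a mild rule for ties, keeps $O(\sqrt{Nn\log n})$ prototypes in every dimension and for every order. This is tight up to logarithmic factors when $N$ is at least a large constant times $\log^3 n$ and the dimension may grow. The lower bound uses two linearly separable concepts with a constant margin, on a sequence where saving mistakes keeps two instances. With a small enough margin, six instances in the plane can produce any prescribed number of prototypes. In contrast, if training consists of complete passes and no instance lies in the convex hull of another concept, storage is bounded independently of the number of passes.

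## 1 Introduction

Kibler and Aha (1988) compared two ways of limiting the storage of an instance-based learner. Their *growth* algorithm saves misclassified instances and discards the others. The *disjunctive spanning* (DS) algorithm of Bradshaw (1987) also saves misclassified instances, but averages each correctly classified one into its nearest stored neighbor. The two used about the same storage in their experiments.

Their analysis of the growth algorithm presents the same $N$ instances repeatedly. A saved instance is never misclassified again, so at most $N$ mistakes occur. They found no corresponding guarantee for averaging. Indeed, the counting step already fails: a prototype created at an instance can be pulled away, after which the same instance can create another. This paper asks how many prototypes $N$ instances can produce.

Earlier guarantees for instance-based learners rely on stored points staying in place. This is true of Hart's (1968) termination argument, of the analyses of Aha, Kibler, and Albert (1991), of Christiansen's (2013) margin bound on storage, and of the online consistency results of Dasgupta and So (2024). The averaging step is MacQueen's (1967) sequential $k$-means update. Ackerman and Dasgupta (2014) showed that this update is sensitive to order, but their number of centers is fixed. The closest question comes from unsupervised learning, where Moore (1989) asked whether incremental clustering rules create only finitely many clusters under unending presentation. We know of no earlier nontrivial worst-case storage bound for DS.

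Section 2 defines the algorithms. Section 3 proves the upper bound, the nearly matching lower bound, and the six-instance example. Section 4 shows that, for convex concepts, repeated complete passes lead to finitely many mistakes.

## 2 Three Instance-Based Learning Algorithms

A *training set* $S$ consists of $N$ distinct points of a Euclidean space, each labelled with one concept. A *training sequence* presents members of $S$ one at a time, with repetitions allowed. DS maintains a set of labelled, weighted *prototypes*, initially empty.

```
for each presented instance y:
    find a nearest prototype p
    if p exists and has the label of y
        then  w(p) := w(p) + 1;   p := p + (y - p)/w(p)
        else  create a prototype at y, with the label of y and weight 1
```

Figure 1: The disjunctive spanning algorithm.

Ties may be broken arbitrarily, with one exception: if a prototype with the label of $y$ lies exactly at $y$, such a prototype is chosen. The *else* branch is a *mistake*, so storage equals the number of mistakes. Table 1 compares DS with the two instance-saving algorithms.

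| Algorithm | A correctly classified instance is | Storage after $n$ presentations |
|---|---|---|
| Growth | discarded | at most $N$ |
| DS | averaged | $O(\sqrt{Nn\log n})$ (Theorem 1) |
| Proximity | saved | $n$ |

Table 1: Storage on $N$ distinct instances.

Each presentation *updates* exactly one prototype, where creation counts as an update. The *members* of a prototype $p$ are the instances that have updated it, with multiplicity. Their mean is $p$ and their number is its weight $w_p$. We write $D_p$ for their diameter.

When discussing an update by $y$, we write $r$ for the distance from $y$ to the nearest prototype beforehand, and $w$ for the new weight of the updated prototype. In both branches, that prototype ends at distance $(1-1/w)r$ from $y$.

## 3 Storage Requirements of Instance-Averaging

The idea of the upper bound is that prototypes last updated by the same instance must lie successively closer to it. Each shortens the distance by a factor $1-1/w$, so few of them can be light. We first show that the distances cannot become too small.

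**Lemma 1.** *Distinct prototypes $p,q$ of weight at most $\theta$ satisfy $|p-q|\ge \min(D_p,D_q)/\theta^3$.*

Proof: Suppose $p$ absorbs $y$ and moves to $p'$ while $q$ exists. Since $|y-q|\ge r$,

$$
w|p'-q|^2=(w-1)|p-q|^2+|y-q|^2-(1-1/w)r^2\ \ge\ (w-1)|p-q|^2+r^2/w .
$$

Hence $w_pw_q|p-q|^2$ increases by at least $r^2/\theta$ whenever either prototype absorbs an instance.

Let $p$ be the younger of the two. It lies in the convex hull of its members, so an absorption increases $D_p$ by at most $r$. If $D_p>0$, some absorption by $p$ therefore had $r\ge D_p/\theta$. This gives $\theta^2|p-q|^2\ge D_p^2/\theta^3$. ■

**Lemma 2.** *If $\theta\ge\max(N,3)$, then at every moment*

$$\sum_{p:\ w_p\le\theta}\frac1{w_p}\le 177\,N\ln\theta .$$

Proof: A prototype with $D_p=0$ has stayed at one instance since its creation. The tie rule allows at most one per instance, so these contribute at most $N$.

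Say that any other prototype of weight at most $\theta$ has *level* $j\in\mathbb Z$ if $\theta^j\le D_p<\theta^{j+1}$. Let $y_p$ be the instance that last updated it, and let $r_p$ be the value of $r$ at that update. Then $r_p\le D_p$.

We count the relevant scales by a standard single-linkage argument. Let $\Gamma_i$ be the graph on $S$ joining instances at distance at most $\theta^i$, and let $K_i$ be its number of components. A *group* consists of the prototypes of level $j$ whose instances $y_p$ lie in one component of $\Gamma_{j-7}$. That component has diameter less than $\theta^{j-6}$.

A prototype in the group has a member outside the component and within $\theta^{j+1}$ of $y_p$. The component therefore merges with another in $\Gamma_{j+1}$. It follows that level $j$ has at most $2(K_{j-7}-K_{j+1})$ nonempty groups. Summing over $j$ gives at most $16N$ groups.

Fix a group of level $j$. At most one of its prototypes has $r_p<\theta^{j-4}$. Indeed, two such prototypes would be within $2\theta^{j-4}+\theta^{j-6}<\theta^{j-3}$ of each other, contrary to Lemma 1.

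List the others as $p_1,\dots,p_m$ in order of last update, with corresponding values $r_i$ and $w_i$. When $p_{i+1}$ was last updated, $p_i$ was already in its present position. Thus

$$
r_{i+1}\le \theta^{j-6}+\Big(1-\frac1{w_i}\Big)r_i\le\Big(1-\frac1{w_i}+\frac1{\theta^2}\Big)r_i\le\Big(1-\frac1{2w_i}\Big)r_i .
$$

Since $r_1/r_m\le\theta^5$, we get $\sum_{i<m}1/w_i\le10\ln\theta$. At most two prototypes of the group remain, and each has weight at least 2. The whole sum is at most $N+16N(1+10\ln\theta)\le177N\ln\theta$. ■

**Theorem 1.** *After any $n\ge3$ presentations from a training set of $N$ instances, DS stores at most $14\sqrt{Nn\ln n}$ prototypes.*

Proof: Discard instances that were never presented, so that $N\le n$. If there are $k$ prototypes, the Cauchy–Schwarz inequality and Lemma 2 give

$$k^2\le\Big(\sum_p w_p\Big)\Big(\sum_p 1/w_p\Big)\le n\cdot177N\ln n .\qquad ■$$

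The bound does not depend on the dimension, the margin, the number of concepts, or their shapes. We now show that it is nearly attained by concepts that are very easy for the growth algorithm.

**Theorem 2.** *Let $d\ge20$ and $m\ge1$ be integers. There is a two-concept training set of at most $4md^3$ instances in the ball of radius 5 in $\mathbb R^{2md+1}$, separated by a hyperplane at distance at least 1 from every instance, with the following property. On some sequence of at most $2048\,md^34^d$ presentations, the growth algorithm stores 2 instances and DS stores $m2^d+1$ prototypes.*

Each new prototype will be led to a centroid that is slightly closer to its members than any earlier prototype is. While the prototype is light, it oscillates by more than this advantage. We protect it during that period with an extra coordinate, its *height*, which is lowered at just under the rate $w^{-1/2}$.

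Put

$$\varepsilon=2^{-d}/d^2,\qquad M=d+9+\lceil2\log_2d\rceil,\qquad T=d2^M .$$

Then $M\le2d-1$ and $512\,d^22^d\le2^M<1024\,d^22^d$.

**Lemma 3.** *There are numbers $a_1,\dots,a_{2T}\in[-3,3]$, taking fewer than $2d^2$ distinct values, whose running means $h_w=(a_1+\dots+a_w)/w$ satisfy $h_1=3$ and $h_{2T}=0$. Moreover, for $1\le w<2T$, the numbers $h=h_w$ and $a=a_{w+1}$ satisfy*

$$a\le h\le3\qquad\text{and}\qquad h(2a-h)>8/w-\varepsilon. \tag{1}$$

Proof: Let $\alpha=\frac12-\frac1d$ and $g(w)=3(w/d)^{-\alpha}$. Call the integers $2^i(d+l)$, for $0\le i<M$ and $0\le l\le d$, *breakpoints*. They divide $[d,T]$ into $dM$ intervals, and consecutive breakpoints $b<b'$ satisfy $b'/b\le1+1/d$. Define

$$
a_s=\begin{cases}
3,& s\le d,\\[2pt]
\dfrac{b'g(b')-b\,g(b)}{b'-b},& b<s\le b',\\[6pt]
-g(T),& T<s\le2T.
\end{cases}
$$

There are at most $dM+2<2d^2$ values. We have $h_b=g(b)$ at each breakpoint, and $h_{2T}=0$. To check (1), consider three ranges of $w$.

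1. If $w<d$, then $a=h=3$ and $h(2a-h)=9$.

2. If $b\le w<b'$, then $a=(1-\alpha)g(\xi)$ for some $\xi\in(b,b')$. Hence $0<a\le g(b)$ and
$$2a\ge(1+2/d)(1+1/d)^{-1/2}g(b)\ge(1+1/d)\,g(b).$$
The mean $h$ lies in $[a,g(b)]$, and $h(2a-h)$ decreases on this interval. Therefore
$$h(2a-h)\ge g(b)^2/d\ge9/b>8/w.$$

3. If $T\le w<2T$, then $0<h\le g(T)$ and $a=-g(T)$, so $h(2a-h)\ge-3g(T)^2$. Now $g(T)^2=9\cdot2^{-M}2^{2M/d}\le144\cdot2^{-M}$. Thus $3g(T)^2+8/T\le433\cdot2^{-M}<\varepsilon$. ■

Proof of Theorem 2: Take mutually orthogonal vectors $v_{j,l,\sigma}\in\mathbb R^{2md}$, for $1\le j\le m$, $1\le l\le d$ and $\sigma\in\{0,1\}$, with

$$|v_{j,l,\sigma}|^2=1+\sigma2^{-l}.$$

The positive instances are the pairs $(v,a)$, where $v$ is one of these vectors and $a$ is a value from Lemma 3. The only negative instance is $(0,5)$. There are at most $4md^3$ instances, and the hyperplane at height 4 separates the concepts as required.

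A *face* is a set $\{v_{j,l,\sigma_l}:1\le l\le d\}$, determined by $j$ and the bits $\sigma_1,\dots,\sigma_d$. Its centroid $q$ satisfies

$$|q|^2=\frac1d+\frac1{d^2}\sum_l\sigma_l2^{-l}.$$

For each of our vectors $v$,

$$|v-q|^2=|v|^2+|q|^2-\tfrac2d|v|^2\cdot\mathbf 1[v\text{ is in the face}].$$

Order the $m2^d$ faces by $j$, and for equal $j$ by decreasing $|q|$. If $v$ belongs to a face with centroid $q$, and $q'$ is the centroid of an earlier face, then

$$|v-q'|^2\ge|v-q|^2+\varepsilon. \tag{2}$$

For equal $j$ this holds because $|q'|^2\ge|q|^2+\varepsilon$. For different $j$, the difference $|v-q'|^2-|v-q|^2$ is at least $2/d-1/d^2$.

Present the negative instance first. Then, for each face in order, present the block $(v_1,a_1),\dots,(v_{2T},a_{2T})$, where $v_s$ cycles through the $d$ vectors of the face. The total length is $1+2Tm2^d\le2048\,md^34^d$.

We claim that each block creates one prototype, which absorbs the rest of the block. Since $d$ divides $2T$ and $h_{2T}=0$, that prototype finishes at $(q,0)$. Assume the claim for the earlier blocks.

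The first instance $(v,3)$ of the block has squared distance $|v|^2+4$ from the negative prototype. Its squared distance from any earlier prototype $(q',0)$ is at least $(1-2/d)|v|^2+9>|v|^2+8$. It is therefore misclassified and creates a prototype.

Suppose the new prototype has the first $w$ instances of the block as its members. Write its position as $(z,h)$, and let $(v,a)$ be the next instance. Then $z=\sum_u\lambda_uu$, where $u$ ranges over the face, $\sum_u\lambda_u=1$, and $|\lambda_u-1/d|\le1/w$. All our vectors have squared length at most 2, so

$$
|v-z|^2-|v-q|^2=2|v|^2\big(\tfrac1d-\lambda_v\big)+\sum_u|u|^2\big(\lambda_u-\tfrac1d\big)\big(\lambda_u+\tfrac1d\big)\le\frac8w .
$$

By (1) and (2),

$$
|v-z|^2+(a-h)^2\le|v-q|^2+a^2+\frac8w-h(2a-h)<|v-q'|^2+a^2 .
$$

Thus the new prototype is strictly nearer than every earlier positive prototype. It is also strictly nearer than the negative one, because $v\cdot z\ge0$ and $a\le h\le3$ give

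$$|v-z|^2+(a-h)^2\le|v|^2+2+(3-a)^2<|v|^2+(5-a)^2. \tag{3}$$

So it absorbs $(v,a)$, which proves the claim.

The growth algorithm saves the first two instances of the sequence. Inequality (3), with $(z,h)$ equal to the second of them, shows that it makes no further mistake. ■

**Corollary 1.** *There are absolute constants $c,C>0$ such that, if $n\ge3$ and $C\ln^3n\le N\le n$, the largest storage of DS over all dimensions and all sequences of at most $n$ presentations of at most $N$ instances lies between*

$$c\,\frac{\sqrt{Nn}}{\ln^3n}\qquad\text{and}\qquad14\sqrt{Nn\ln n}.$$

Proof: The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with

$$d=\max\big(20,\lfloor\tfrac12\log_2(n/N)\rfloor\big),\qquad m=\lfloor N/(2^{51}d^3)\rfloor.$$

Since $d\le20\ln n$, a large $C$ ensures $m\ge1$. Since $4^d\le2^{40}n/N$, the construction uses at most $N$ instances and $n$ presentations. Finally, $m\ge N/(2^{52}d^3)$ and $2^d\ge\frac12\sqrt{n/N}$. ■

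The construction has three further consequences.

- With $m=1$, a training set of $O(d^3)$ instances produces $2^d$ prototypes.
- The radius and margin are constant. Hence DS has no dimension-free mistake bound in terms of these quantities, of the kind that the perceptron has.
- Every prototype stays on its own side of the separating hyperplane. The effect is therefore distinct from the misplaced averages that Bradshaw (1987) and Kibler and Aha (1988) observed for non-convex concepts.

If the margin may be small, neither many instances nor many dimensions are needed to defeat every bound that depends only on $N$.

**Theorem 3.** *For every $k\ge1$ there are six linearly separable instances in the plane, and a sequence of them, on which the growth algorithm stores 2 instances and DS stores $k+1$ prototypes.*

Proof: Let $u_1,u_2,u_3,u_4$ be the unit vectors at angles $10^\circ,70^\circ,110^\circ,170^\circ$. We first study a game whose recursion resembles the Chinese rings puzzle. It starts with an empty plane and has two kinds of move.

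- An *insertion* places a token at the origin. It is legal if all present tokens have norm greater than 1.
- A *push* moves a token $z$ to $z+tu_i$, where $t>0$. It is legal if $u_i\cdot z\ge0$ and $u_i\cdot z>u_i\cdot z'$ for every other token $z'$.

We show that some finite play has $k$ insertions. This is clear for $k=1$. Take a play with $k$ insertions, and choose $b\ge1$ bounding all norms that occur in it. Begin a new play by inserting an extra token $z$ and pushing it along $u_1$ until $|z|>3b$.

Call $z$ *aligned* with $u_i$ if their angle is at most $5^\circ$. In that case, for $j=i\pm1$, we have $u_j\cdot z\ge|z|\cos65^\circ>b$. A push along $u_j$ is then legal and increases $|z|$, and a long enough push aligns $z$ with $u_j$. So $z$ can be aligned with $u_1$ or $u_4$ whenever we wish.

Now repeat the old play. Before each push along $u_3$ or $u_4$, align $z$ with $u_1$. Before each push along $u_1$ or $u_2$, align it with $u_4$. Its inner product with the direction of the push is then negative, so all the old moves remain legal. The new play has $k+1$ insertions.

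Fix a play with $k$ insertions and let $\eta>0$ be small. The positive instances are $0,u_1,\dots,u_4$. The negative instance is $(0,-\eta)$, and it is presented first. We maintain, for each token $z$, a positive prototype at $\eta z+O(\eta^2)$ with weight at least $\eta^{-2}$. The implied constants depend only on the play.

To simulate an insertion, present the origin $\lceil\eta^{-2}\rceil$ times. Initially the negative prototype is nearest, so a prototype is created. It absorbs the remaining copies.

To simulate a push of $z$ by $tu_i$, note that the prototype of any token $z'$ has squared distance $1-2\eta\,u_i\cdot z'+O(\eta^2)$ from $u_i$. The negative prototype has squared distance at least $1+2\eta\sin10^\circ$. Thus the prototype $p$ of $z$ is strictly nearest, and it remains so as it approaches $u_i$. Let $s$ be the least integer with $s/(w_p+s)\ge\eta t$, and present $u_i$ exactly $s$ times. This fraction is $\eta t+O(\eta^2)$, so $p$ arrives at $\eta(z+tu_i)+O(\eta^2)$.

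The play is finite, so all comparisons hold for small enough $\eta$. The growth algorithm saves only the negative instance and the origin. ■

## 4 Convergence under Repeated Passes

The sequences of Section 3 present some instances many times while withholding others. We now require training to consist of *passes*, each presenting every instance exactly once. The order may change from pass to pass. Assume $N\ge2$.

Hart's (1968) procedure stops after the first pass without a mistake. Theorem 1 shows that this rule also halts with averaging, for concepts of any shape.

**Corollary 2.** *One of the first $O(N^2\log N)$ passes is free of mistakes. At the end of the first such pass, DS stores $O(N^2\log N)$ prototypes.*

Proof: If each of the first $m\ge2$ passes has a mistake, Theorem 1 gives $m\le196N^2\ln(Nm)$. Hence $m=O(N^2\log N)$. Applying Theorem 1 again bounds the storage. ■

Prototypes keep moving during a pass without mistakes, so this does not exclude later mistakes. The next theorem addresses them. Call a mistake *$\gamma$-distant* if its nearest prototype is at distance at least $\gamma$.

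**Theorem 4.** *For every $N$ and $\gamma>0$ there is a finite $B(N,\gamma)$ with the following property. In any sequence of passes through $N$ instances of diameter at most 1, DS makes at most $B(N,\gamma)$ mistakes that are $\gamma$-distant. In particular, if every instance is at distance at least $\gamma$ from the convex hull of the instances of each other concept, DS never stores more than $B(N,\gamma)+1$ prototypes.*

Proof: Prototypes lie in the convex hulls of their concepts, so the second statement follows from the first. For the first, we show that a $\gamma$-distant mistake eventually lowers the $k$-means cost of the heavy prototypes by a fixed amount. We may assume that the passes continue forever. All distances are at most 1.

*Step 1: estimates in a window.* A *window* starts between two passes, and $L$ counts the passes since its start. Give each update the *cost* $(1-1/w)r^2$ and the *length* $r/w$. Define:

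- $F(L)$ and $e(L)$, the total cost and length in the first $L$ passes;
- $V(L)$, the sum over $y\in S$ of the squared distance to the nearest prototype after those passes;
- $H_\theta(L)$, the same sum using only prototypes of weight greater than $\theta$, when one exists.

Write $\Delta f(L)=f(L+1)-f(L)$, and let $\theta\ge\max(N,3)$.

By the usual updating formula for a sum of squares (Welford, 1962), an update increases the sum of squared distances from a prototype to its members by exactly its cost. A mean minimizes this sum, so the members from before the window contribute at least as much afterwards as they did at its start. Hence $F(L)$ is at least the sum, over presentations in the window, of the squared distance from the instance to the present position of the prototype it updated.

By Lemma 2, prototypes of weight at most $\theta$ have total weight at most $177N\theta^2\ln\theta$. Therefore

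$$V(L)\le\frac{F(L)}L,\qquad H_\theta(L)\le\frac{F(L)+177N\theta^2\ln\theta}{L}. \tag{4}$$

No prototype moves more than $\Delta e(L)$ during pass $L+1$. This gives the first inequality below, and (4) then gives the second:

$$\Delta F(L)\le V(L)+2N\Delta e(L),\qquad \frac{F(L+1)}{L+1}\le\frac{F(L)}L+\frac{2N\Delta e(L)}{L+1}. \tag{5}$$

Let $P(L)$ consist of the prototypes that are updated in the first $L$ passes and end them with weight at most $2NL$. Updates to other prototypes have $w>NL$, so their total length is at most 1.

Suppose $p\in P(L)$ is updated $n_p$ times. Its contribution to $e(L)$ is at most the sum of the last $n_p$ terms of $1+\frac12+\dots+\frac1{w_p}$, and so is at most $(n_p/w_p)(1+\ln2NL)$. Using $n_p/w_p\le\sqrt{n_p/w_p}$ and Cauchy–Schwarz, we get

$$e(L)\le1+(1+\ln2NL)\Big(NL\sum_{p\in P(L)}1/w_p\Big)^{1/2}. \tag{6}$$

Lemma 2 now gives $e(L)=O(L^{2/3})$, with a constant depending only on $N$. Summing (5) over dyadic ranges yields a constant $C_0=C_0(N)$ such that

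$$\frac{F(L')}{L'}\le\frac{F(L)}L+C_0L^{-1/3}\qquad\text{for all }L'\ge L. \tag{7}$$

*Step 2: reduction to a claim.* We claim that some integer $\theta=\theta(N,\gamma)\ge\max(N,3)$ has the following property. If a window starts with a prototype of weight greater than $\theta$, and its first pass contains a $\gamma$-distant mistake, then

$$\frac{F(L)}L+C_0L^{-1/3}\le H_\theta(0)-\frac1\theta\qquad\text{for some }1\le L\le\theta. \tag{8}$$

Given the claim, (4) and (7) imply $H_\theta(L')\le H_\theta(0)-1/(2\theta)$ for all $L'\ge L_1=\lceil354N\theta^3\ln\theta\rceil$. A prototype of weight greater than $\theta$ exists after the first $L_1$ passes of training, and $0\le H_\theta\le N$. So among the later passes containing a $\gamma$-distant mistake, at most $2N\theta+1$ can be pairwise at least $L_1$ apart. This bounds the number of such mistakes in terms of $N$ and $\gamma$.

*Step 3: a limit of counterexamples.* Suppose the claim fails, and choose a counterexample window for every large integer $\theta$. Number the instances in each from 1 to $N$. Let $\rho_y$ be the initial distance from $y$ to the nearest prototype of weight greater than $\theta$.

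Pass to a subsequence $\theta\to\infty$ along which every $\rho_y$ converges, as do $F(L)$, $V(L)$ and $e(L)$ for every $L$. These symbols now denote the limits. Put

$$G(L)=L\sum_y\rho_y^2-F(L),\qquad\delta(L)=\sum_y\rho_y^2-V(L).$$

The failure of (8), together with (4) and (5), gives

$$G(L)\le C_0L^{2/3},\qquad\delta(L)\ge G(L)/L,\qquad\Delta G(L)\ge\delta(L)-2N\Delta e(L). \tag{9}$$

In this step and the next, $o(1)$ refers to $\theta\to\infty$ with $L$ fixed. The initially heavy prototypes move at most $NL/\theta$ during $L$ passes. So each $y$ has a prototype within $\rho_y+o(1)$ throughout those passes. In particular, the instance with the $\gamma$-distant mistake has $\rho_y\ge\gamma$.

Let $\rho$ be the smallest positive $\rho_y$. Every update by $y$ satisfies

$$\rho_y^2-(1-1/w)r^2\ \ge\ \rho_y^2/w-o(1)\ \ge\ \rho\,r/w-o(1).$$

The mistake has $w=1$, so $G(1)\ge\gamma^2$. Also $\Delta G(L)\ge\rho\,\Delta e(L)$. With $\kappa=1/(1+2N/\rho)$, (9) then gives

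$$\Delta G(L)\ge\kappa\,\delta(L)\ge\kappa\,G(L)/L,\qquad\text{and hence}\qquad G(L)\ge\gamma^2L^\kappa. \tag{10}$$

*Step 4: the total length is small compared with $G$.* Fix $L$. Call an update by $y$ *effective* if $\rho_y>0$. The other updates have total length $o(1)$.

Let $J$ be the sum of $1/w_p$ over those $p\in P(L)$ that have an effective update in the $L$ passes. Then (6) holds, up to $o(1)$, with $J$ in place of its sum. Assign each such $p$ to the instance that made its last effective update. Let $J_y$ be the part of $J$ assigned to $y$.

List the prototypes assigned to $y$ in the order of those updates. Each moves only $o(1)$ afterwards. The distance of each from $y$ is therefore at most $1-1/w_p$ times that of its predecessor, plus $o(1)$, where $\rho_y$ serves as the distance preceding the first. The list has at most $NL$ entries. So $y$ ends with a prototype within $\rho_y\exp(-J_y)+o(1)$, and

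$$\delta(L)+o(1)\ge\sum_y\rho_y^2\big(1-\exp(-2J_y)\big)\ge\rho^2\big(1-\exp(-2J)\big)\ge\frac{\rho^2J}{1+J}.$$

Lemma 2 bounds the denominator by $1+177N\ln2NL$. Substituting in (6) and taking the limit gives

$$e(L)\le1+C\ln^2(2L)\sqrt{L\,\delta(L)},$$

where $C$ does not depend on $L$.

By (10), some $u\in[L,2L)$ has $u\,\delta(u)\le2G(2L)/\kappa$. Since $e(L)\le e(u)$ and $G$ grows at least like a positive power of $L$, we conclude that

$$e(L)/G(2L)\to0\qquad\text{as }L\to\infty. \tag{11}$$

*Step 5: the contradiction.* Summing the second inequality of (5) from $L$ to $2L-1$ gives

$$G(2L)\ge2G(L)-4Ne(2L).$$

The ratio $G(L)/L^{3/4}$ is positive and tends to zero. So there are arbitrarily large $L$ at which it is at least as large as all its later values. At these $L$ we have $G(2L)\le2^{3/4}G(L)$ and $G(4L)\le4^{3/4}G(L)$. Along them, (11) gives $e(2L)/G(L)\to0$. Dividing the last display by $G(L)$ now yields $2^{3/4}\ge2$, which is false. ■

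Suppose that no instance lies in the convex hull of another concept, as is the case for a finite sample from disjoint convex concepts. After rescaling, the hypothesis of Theorem 4 holds for some $\gamma>0$. From some pass onward, DS then classifies every presentation correctly. The training sets of Theorems 2 and 3 are of this kind.

## 5 Conclusions

Averaging can produce far more prototypes than there are distinct instances. When $N\ge C\ln^3n$ and the dimension is unrestricted, its worst-case storage is, up to logarithmic factors, the geometric mean of the bounds for saving mistakes and saving everything. Convexity and a large margin do not prevent this. Convexity together with complete passes does bound the number of mistakes on a training set. Our lower bounds use carefully chosen sequences, so they do not conflict with the experiments of Kibler and Aha on random samples.

Several questions remain open. The bounds in Corollary 1 differ by a factor of order $\ln^{7/2}n$. The training sets in Theorems 2 and 3 depend on the desired storage, and we do not know whether one fixed set can produce infinitely many prototypes. The proof of Theorem 4 gives no explicit value of $B(N,\gamma)$. For non-convex concepts, it also leaves open an unending series of mistakes caused by misplaced prototypes ever closer to an instance. Finally, we have treated Bradshaw's weights only, and other averaging schedules may have other exponents.
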